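\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\cro}{\ast_c}
\newcommand{\key}{\mathrm{key}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{LEM}{Lemma}

\begin{document}

\title{How many SAT calls does choice revision need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In choice revision, an agent receives a finite set of sentences and may accept only some of them. Zhang characterized by six postulates the choice revisions based on standard multiple believability relations. We ask how few calls to a SAT oracle such an operation can use, in polynomial time and in classical propositional logic. Unless $\coNP\subseteq\NP/\poly$, no operation satisfying closure, success, consistency and syntax irrelevance can be computed with $(1/2-\varepsilon)\log_2 s$ calls on inputs of length $s$, even for two-element inputs and with polynomial advice. Conversely, on every consistent, finitely axiomatized belief set we construct an operation that satisfies all six postulates and is computed with $O(\log s)$ calls and polynomial advice. Every operation satisfying the six postulates is $\Theta_2^p$-hard under nonuniform reductions, so this construction has the least possible nonuniform complexity. For a language with $n$ variables and black-box calls of polynomial width, we prove unconditionally that the least number of calls lies between $n-O(\log n)$ and $n+4$.
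\\
\textbf{Keywords}: choice revision, believability relation, syntax irrelevance, computational complexity, bounded queries
\end{abstract}

\section{Introduction}

Theories of belief change describe a rational agent by postulates, and then show by representation theorems which mechanisms obey them. In the theory of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{agm}, the input is a single sentence and it must be accepted. In \emph{choice revision}, a term due to Fuhrmann \cite{fuhrmann}, the input is a set of sentences and it is enough to accept one of them.\footnote{In \cite{ds} the same name is used for a different operation, whose input is a single sentence.}

Hansson \cite{hansson17} obtained choice revision as a special case of descriptor revision, and Zhang \cite{zhang} investigated it axiomatically. Six postulates characterize the operations based on standard multiple believability relations \cite[Theorem 5]{zhang}. In a finite language they also characterize the operations based on certain orderings of belief sets \cite[Theorem 2]{zhang}. One of the six, reciprocity, makes the agent very cautious, and Zhang suggests looking for less cautious variants.

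These theorems leave the ordering free. One may hope to improve them by finding an ordering that is easy to compute with, or by weakening reciprocity until an easy operation appears. For the AGM postulates this hope is justified. If the original beliefs are axiomatized by $\kappa$, full meet revision by $\varphi$ returns the consequences of $\kappa\wedge\varphi$ when this is satisfiable, and those of $\varphi$ otherwise. Two calls to a SAT oracle decide what the agent then believes.

We determine how far the same hope is justified for choice revision. All algorithms in the first three results run in polynomial time and may use polynomial advice, and $s$ is the length of the input.
\begin{enumerate}
\item Unless $\coNP\subseteq\NP/\poly$, no operation satisfying closure, success, consistency and syntax irrelevance can choose between two sentences with $(1/2-\varepsilon)\log_2 s$ calls. Reciprocity is not assumed, so the bound covers every less cautious variant that keeps these four postulates.
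\item Every operation satisfying the six postulates is $\Theta_2^p$-hard under nonuniform reductions, and also under randomized reductions.
\item On every consistent, finitely axiomatized belief set, some operation satisfies the six postulates and needs only $O(\log s)$ calls. So the first bound is tight up to a constant factor, and the second is optimal for nonuniform reductions.
\end{enumerate}
We also prove an unconditional and asymptotically exact bound for black-box algorithms in finite languages.

The complexity of sentential revision was studied by Eiter and Gottlob \cite{eg} and Nebel \cite{nebel}. Most of their results concern particular operations; for example, Dalal's revision is $\Theta_2^p$-complete \cite{eg}. Nebel also observes that postulates alone make revision $\NP$-hard and $\coNP$-hard when the belief base is part of the input. Descriptor revision has been implemented for a class of descriptors that excludes choice revision \cite{sauerwald}. We know of no published complexity bounds for the operations of \cite{zhang}.

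In complexity theory, the closest results concern \emph{selectors}, which pick a satisfiable sentence out of two whenever there is one. A polynomial-time selector gives $\mathrm P=\NP$ \cite{selman}, and a single-valued nondeterministic one collapses the polynomial hierarchy \cite{hnos}. A selector can, however, be computed with one SAT call. Our first result says that the number of calls becomes logarithmic when the selection has to be independent of the order and the wording of the two sentences. The sources of our techniques are given where they are used.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:low} presents the lower bounds and Section~\ref{sec:up} the construction that meets them. Section~\ref{sec:fin} treats finite languages, and Section~\ref{sec:con} concludes. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:pre}

The language $\mathcal L$ is built from the variables $p_0,p_1,\dots$ and the constants $\top,\bot$ with $\neg,\wedge,\vee,\rightarrow$. There are infinitely many variables, except in Section~\ref{sec:fin}. $\cn$ and $\vdash$ denote classical consequence. A \emph{world} is a truth assignment, and $\Th(Y)$ is the set of sentences true in all worlds of $Y$. We write $A\equiv B$ if each member of either set is logically equivalent to a member of the other.

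Throughout, $K=\cn(K)$ is a fixed consistent belief set. A choice revision $\cro$ on $K$ assigns a set of sentences $K\cro A$ to each finite $A\subseteq\mathcal L$. The following postulates are taken from \cite{zhang}.
\begin{enumerate}
\item[] \textbf{Closure}: $\cn(K\cro A)=K\cro A$.
\item[] \textbf{Success}: If $A\neq\emptyset$, then $A\cap(K\cro A)\neq\emptyset$.
\item[] \textbf{Vacuity}: $K\cro\emptyset=K$.
\item[] \textbf{Confirmation}: If $A\cap K\neq\emptyset$, then $K\cro A=K$.
\item[] \textbf{Reciprocity}: If $(K\cro A)\cap B\neq\emptyset$ and $(K\cro B)\cap A\neq\emptyset$, then $K\cro A=K\cro B$.
\item[] \textbf{Consistency}: If $A\not\equiv\{\bot\}$, then $K\cro A\nvdash\bot$.
\item[] \textbf{Syntax irrelevance}: If $A\equiv B$, then $K\cro A=K\cro B$.
\end{enumerate}

\begin{DEF}
A choice revision is \emph{standard} if it satisfies the first six postulates. It is \emph{weak} if it satisfies closure, success, consistency and syntax irrelevance. We write $\varphi\preceq\psi$ for $\varphi\in K\cro\{\varphi,\psi\}$.

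The \emph{choice problem} of $\cro$ is to decide, given $\varphi$ and $\psi$, whether $\varphi\preceq\psi$. Its \emph{inference problem} is to decide, given $A$ and $\psi$, whether $\psi\in K\cro A$.
\end{DEF}

The choice problem is a special case of the inference problem. When $\cro$ is based on a standard multiple believability relation, $\preceq$ is the restriction of that relation to singletons, by \cite[Lemma 1]{zhang}. We need only the following properties.

\begin{OBS}\label{obs:basic}
\begin{enumerate}
\item If $\cro$ is weak, then the truth of $\varphi\preceq\psi$ is unchanged when $\varphi$ and $\psi$ are replaced by equivalent sentences.
\item If $\cro$ is weak, $\varphi\wedge\psi$ is unsatisfiable and $\varphi\vee\psi$ is satisfiable, then exactly one of $\varphi\preceq\psi$ and $\psi\preceq\varphi$ holds.
\item If $\cro$ is standard, then it is weak, $\preceq$ is complete and transitive, and $\varphi\vdash\psi$ implies $\psi\preceq\varphi$.
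\end{enumerate}
\end{OBS}

Sentences are coded as bit strings, with the indices of variables in binary and at least two bits per symbol. Thus a sentence of length at most $s$ has at most $s/2$ variables, all of index below $2^s$.

A \emph{call} is a query to a SAT oracle. Calls are \emph{parallel} if all of them are written down before any is answered, and \emph{adaptive} if they may depend on earlier answers. $\Theta_2^p$ is the class of problems decidable in polynomial time with $O(\log s)$ adaptive calls or, equivalently, with polynomially many parallel calls \cite{busshay,hemachandra}. Polynomially many adaptive calls give the class $\Delta_2^p$.

An algorithm or reduction is \emph{nonuniform} if it also receives an advice string of polynomial length that depends only on the length of the input. The corresponding classes carry the suffix $/\poly$. All reductions are polynomial-time and many-one. If $\coNP\subseteq\NP/\poly$, then the polynomial hierarchy collapses to its third level \cite{yap}.

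\section{Lower bounds for choice revision}\label{sec:low}

In this section $K$ is arbitrary. It is not part of the input, and it may contain only the tautologies.

\subsection{The cost of syntax irrelevance}

\begin{THE}\label{thm:weak}
Let $\cro$ be a weak choice revision and $0<\varepsilon\le 1/2$. Suppose that its choice problem is decided in nonuniform polynomial time with $O(s^{1/2-\varepsilon})$ parallel calls, or with $(1/2-\varepsilon)\log_2 s+O(1)$ adaptive calls. Then $\coNP\subseteq\NP/\poly$.
\end{THE}

The difficulty is that the postulates say almost nothing about which sentence is chosen. On incompatible satisfiable sentences, $\preceq$ may be an arbitrary tournament. So the proof does not try to predict any answer. It builds a random pair of sentences with many slots, such that putting a uniquely satisfiable sentence in place of an unsatisfiable one, in any slot, reverses the choice with probability at least $1/4$. An algorithm with few calls cannot respond to every slot by receiving more positive answers. A Nash equilibrium of a game between the slots yields one slot where it does not, and that slot provides short proofs of unsatisfiability.

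The overall plan descends from Kadin's argument for the Boolean hierarchy \cite{kadin}. Giving the expected number of positive answers as advice is an idea of Feigenbaum and Fortnow \cite{ff}, and Drucker \cite{drucker} uses zero-sum games to obtain advice in a related way.

Each of success, consistency and syntax irrelevance is needed.

\begin{OBS}\label{obs:needed}
Let $K=\cn(\{\kappa\})$. For any two of success, consistency and syntax irrelevance, some choice revision on $K$ satisfies these two and closure, and has a choice problem decidable in polynomial time with three calls.
\end{OBS}

\subsection{Hardness of believability relations}

For standard operations the choice is transitive. This lets us arrange the answers, and gives hardness in the usual sense.

\begin{THE}\label{thm:hard}
The choice problem of every standard choice revision is $\Theta_2^p$-hard under nonuniform reductions. It is also $\Theta_2^p$-hard under randomized reductions that use no advice, have error at most $1/4$, and do not depend on the operation.
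\end{THE}

\section{A choice revision of least complexity}\label{sec:up}

\subsection{Choice revision constructed from cores}

It is convenient to describe an ordering of outcomes by saying which outcome each sentence leads to.

\begin{DEF}\label{def:core}
A \emph{core system} assigns to each satisfiable $\varphi$ a non-empty set $C(\varphi)$ of models of $\varphi$ and an element $\key(\varphi)$ of a linearly ordered set, so that:
\begin{enumerate}
\item[] $(C1)$ If $\key(\varphi)=\key(\psi)$, then $C(\varphi)=C(\psi)$.
\item[] $(C2)$ If $\psi\in\Th(C(\varphi))$, then $\key(\psi)\le\key(\varphi)$.
\end{enumerate}
The choice revision \emph{based on} this system is
\[
K\cro A=\begin{cases}
K&\text{if $A=\emptyset$ or $A\cap K\neq\emptyset$,}\\
\mathcal L&\text{if $A\equiv\{\bot\}$,}\\
\Th(C(\varphi))&\text{otherwise,}
\end{cases}
\]
where $\varphi$ is a satisfiable member of $A$ with least key.
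\end{DEF}

\begin{OBS}\label{obs:core}
A choice revision based on a core system is standard.
\end{OBS}

The obvious core system lets $C(\varphi)$ consist of the lexicographically first model of $\varphi$. For $K=\cn(\emptyset)$, its choice problem is $\Delta_2^p$-complete by Krentel's theorem \cite{krentel}.

To do better, one could order the worlds by a random hash function, as in min-wise hashing \cite{broder}. Hashing isolates models \cite{vv}, and isolated models can be read off with parallel calls \cite{bcgl}. But a hash function with a short description can be written into a longer sentence, for which it is no longer random. Nor can we simply switch to a new function on longer inputs. A long sentence may be equivalent to a short one, and reciprocity ties inputs of all lengths together. The next construction overcomes this conflict.

\subsection{The sieve}

We pass the models of a sentence through a sequence of increasingly strong hash functions. Each function is applied only if the earlier ones have left too many models, and each keeps more models than would have ended the process earlier. The number of stages then depends only on the meaning of the sentence.

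Let $W$ be the set of worlds in which finitely many variables are true, and let $[\varphi]$ be the set of models of $\varphi$ in $W$. If $\varphi$ is satisfiable, then $[\varphi]$ is infinite. Put
\[
a_1=2^{16},\qquad a_{j+1}=a_j^2,\qquad n_j=a_j(a_j+1).
\]
Let $W_j$ consist of the worlds with at most $a_j$ true variables, all of index below $2^{a_j}$. Then $W_1\subseteq W_2\subseteq\cdots$. A member of $W_j$ is coded in $n_j$ bits by the sorted and padded list of these indices.

Let $h_j$ be a polynomial of degree less than $a_j$ over the field with $2^{n_j}$ elements. We apply it to the codes of members of $W_j$, and read its values as integers in $[0,2^{n_j})$. The \emph{$j$-th level} of $w\in W$ is
\[
\lambda_j(w)=\begin{cases}
\min\{t\ge0\mid h_j(w)<2^t\}&\text{if $w\in W_j$,}\\
n_j+1&\text{otherwise.}
\end{cases}
\]
Thus $\lambda_j(w)\le n_j$ if and only if $w\in W_j$.

\begin{DEF}\label{def:sieve}
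For satisfiable $\varphi$, let $S_0(\varphi)=[\varphi]$. Stage $j\ge1$ is \emph{active} if $|S_{j-1}(\varphi)|\ge a_j$. In that case, $t_j(\varphi)$ is the least $t$ such that at least $a_j$ members $w$ of $S_{j-1}(\varphi)$ have $\lambda_j(w)\le t$. Otherwise $t_j(\varphi)=n_j+2$. In both cases,
\[
S_j(\varphi)=\{w\in S_{j-1}(\varphi)\mid\lambda_j(w)\le t_j(\varphi)\}.
\]
The sequence $h_1,h_2,\dots$ is \emph{good} if $|S_j(\varphi)|<a_{j+1}$ for every $j\ge1$ and every satisfiable $\varphi$ of length at most $a_j$.
\end{DEF}

\begin{OBS}\label{obs:good}
If all coefficients of $h_1,h_2,\dots$ are chosen uniformly and independently, then the sequence is good with probability at least $0.99$.
\end{OBS}

Fix a good sequence. Stage $1$ is always active. An inactive stage removes nothing, and all stages after it are inactive. By goodness, each satisfiable $\varphi$ has a last active stage $d$. We put $C(\varphi)=S_d(\varphi)$, so that
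\begin{equation}\label{eq:size}
C(\varphi)=\bigcap_j S_j(\varphi)\quad\text{and}\quad a_d\le|C(\varphi)|<a_{d+1}.
\end{equation}
Finally, let
\[
\key(\varphi)=\bigl((t_1(\varphi),t_2(\varphi),\dots),\ -|C(\varphi)|,\ C(\varphi)\bigr).
\]
Keys are compared by the first component in which they differ. The sequences are ordered lexicographically, and finite subsets of $W$ by any fixed linear order computable in polynomial time. Note that, for equal sequences, the larger core comes first.

\begin{OBS}\label{obs:sieve}
For a good sequence, $C$ and $\key$ form a core system.
\end{OBS}

Since the $a_j$ grow by squaring, a sentence of length $s$ has only polynomially many possible sequences $(t_1,t_2,\dots)$. All of them can be examined in parallel.

\begin{THE}\label{thm:upper}
Let $K=\cn(\{\kappa\})$ be consistent. There is a standard choice revision on $K$ whose inference problem is in $\Theta_2^p/\poly$. Indeed, every good sequence gives such an operation, and the advice for length $s$ is an initial segment of the sequence, of length polynomial in $s$.
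\end{THE}

The advice therefore requires no special knowledge. An agent can toss coins as longer inputs arrive and remember the results. With probability at least $0.99$ she then follows one standard choice revision, without error, on all inputs.

Theorems~\ref{thm:hard} and~\ref{thm:upper} together identify exactly the complexity that the six postulates force.

\begin{COR}\label{cor:exact}
Let $K=\cn(\{\kappa\})$ be consistent. A problem reduces nonuniformly to the choice problem of every standard choice revision on $K$ if and only if it is in $\Theta_2^p/\poly$. The same holds for the inference problem.
\end{COR}

\section{Choice revision in a finite language}\label{sec:fin}

Now let $\mathcal L$ have $n\ge1$ variables, as in the representation by orderings of belief sets in \cite{zhang}. We consider algorithms that can evaluate the input sentences in worlds but cannot read them. For these, no complexity assumption is needed.

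\begin{DEF}
A \emph{black-box call of width $w\ge1$} is a disjunction, of any length, of conjunctions of statements ``$u$ satisfies $\varphi$'', ``$u$ satisfies $\psi$'' and their negations, where each conjunction mentions at most $w$ worlds $u$. A \emph{black-box algorithm with $c$ calls} is a binary decision tree of depth at most $c$ with such a call at each inner node.
\end{DEF}

Such a call represents an $\NP$ question whose witnesses are checked by evaluating $\varphi$ and $\psi$ in at most $w$ worlds. The algorithm must be correct for all pairs of sentences, whatever their length.

\begin{THE}\label{thm:box}
Let $\mathcal L$ have $n$ variables. A black-box algorithm of width $w$ for the choice problem of a weak choice revision needs at least $n-2\log_2(nw)-1$ calls. On every consistent $K$, some standard choice revision has such an algorithm with $n+4$ calls of width $1$.
\end{THE}

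For polynomial width, binary search through the worlds is thus optimal up to an additive $O(\log n)$. The proof adapts the argument by intersecting certificates of Blum and Impagliazzo \cite{bi}.

\section{Conclusion and future work}\label{sec:con}

On a finitely axiomatized belief set, the AGM postulates can be met with two SAT calls. For the postulates of choice revision, the least number of calls in nonuniform polynomial time is of order $\log s$, unless $\coNP\subseteq\NP/\poly$ (Theorems~\ref{thm:weak} and~\ref{thm:upper}). This cost arises as soon as the agent has to choose successfully, consistently and independently of wording. Adding reciprocity, and with it a complete ordering by believability, changes the least number of calls by at most a constant factor.

Two questions remain. First, we have not determined the constant in front of $\log_2 s$. Secondly, Theorem~\ref{thm:upper} uses advice or remembered coin tosses, and we do not know whether some standard choice revision lies in $\Theta_2^p$ itself. We also stress that the sieve serves to mark the limit of what the postulates imply. It makes no attempt to preserve the original beliefs beyond what they require.

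\section*{Appendix: Proofs}

The first lemma is a familiar way of describing parallel calls; compare \cite{wagner}.

\begin{LEM}\label{lem:value}
Let a problem be decided in polynomial time, possibly with advice, with at most $k(s)$ parallel calls. Then each input $z$ of length $s$ has a value $V(z)\in\{0,\dots,2k(s)+1\}$ such that the answer is positive if and only if $V(z)$ is odd. Given the advice, statements $V(z)\ge v$ can be verified in nondeterministic polynomial time.
\end{LEM}

\begin{proof}[of Lemma~\ref{lem:value}]
We may assume that the algorithm stops in polynomial time whatever answers it receives. For a set $Y$ of its calls on $z$, let $o(Y)\in\{0,1\}$ be its output when exactly these calls are answered positively. Let $V(z)$ be the maximum of $2|Y|+o(Y)$ over the sets $Y$ that contain only satisfiable calls. The set $Y^*$ of all satisfiable calls gives at least $2|Y^*|$, and its proper subsets give less. So $V(z)=2|Y^*|+o(Y^*)$. To verify $V(z)\ge v$, guess $Y$ and a model of each of its members. \qed
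\end{proof}

\begin{LEM}\label{lem:many}
If $\varphi$ is satisfiable and has length at most $a_j$, then $|[\varphi]\cap W_j|\ge a_j$.
\end{LEM}

\begin{proof}[of Lemma~\ref{lem:many}]
Take a model in which only variables of $\varphi$ are true. It has at most $a_j/2$ true variables, all of index below $2^{a_j}$. At least $2^{a_j}-a_j/2\ge a_j$ variables of such index do not occur in $\varphi$. Making any one of them true gives a model in $W_j$. \qed
\end{proof}

\begin{proof}[of Observation~\ref{obs:basic}]
\textit{1.} This follows from syntax irrelevance and closure.

\textit{2.} At least one holds by success, and at most one by consistency.

\textit{3.} Let $A\equiv B$. If these sets are empty, they are equal. Otherwise success and closure show that $K\cro A$ meets $B$ and that $K\cro B$ meets $A$, so the outcomes are equal by reciprocity. Hence $\cro$ is weak. Completeness follows from success. If $\varphi\vdash\psi$, then $\psi\in K\cro\{\varphi,\psi\}$ by success and closure.

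For transitivity, let $\varphi\preceq\psi\preceq\chi$ and $X=K\cro\{\varphi,\psi,\chi\}$. By success and reciprocity, $K\cro B=X$ for every $B\subseteq\{\varphi,\psi,\chi\}$ that meets $X$. So $\chi\in X$ implies $\psi\in K\cro\{\psi,\chi\}=X$, and $\psi\in X$ implies $\varphi\in K\cro\{\varphi,\psi\}=X$. By success, it follows that $\varphi\in X$. Then $X=K\cro\{\varphi,\chi\}$, and so $\varphi\preceq\chi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:weak}]
An algorithm with $c=O(\log s)$ adaptive calls can be simulated by making all the fewer than $2^c$ calls of its query tree in parallel. So assume $O(s^{1/2-\varepsilon})$ parallel calls, and let $V$ be given by Lemma~\ref{lem:value}.

Let $\ell$ be large and $m=\ell^2$. Let $\Phi$ be the set of sentences in $p_1,\dots,p_\ell$ of length at most $\ell^2$. Let $\Phi_0$ contain its unsatisfiable members, and $\Phi_1$ those satisfied by exactly one assignment to these $\ell$ variables. Both sets are non-empty, and $|\Phi|<2^{\ell^2+1}$. We shall construct a nondeterministic test, with time and advice polynomial in $\ell$, that accepts every member of $\Phi_0$ and no member of $\Phi_1$.

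\smallskip\noindent
\textit{Step 1: A pair with $m$ slots.} Slot $i$ has its own variable $q_i$ and its own tuple $x^i$ of $\ell$ variables. All indices are at most $m(\ell+1)$. The slot has a parameter $\rho_i=(c,r_0,r_1,e_0,e_1)$, where $c,e_0,e_1\in\{0,1\}$ and $r_0,r_1\in\{0,1\}^\ell$. Given $\chi_i\in\Phi$, put
\[
\mu_i=(q_i=c\ \wedge\ x^i=r_c)\ \vee\ \bigl(q_i=1-c\ \wedge\ \chi_i(x^i\oplus r_{1-c})\bigr).
\]
Here equations abbreviate conjunctions of literals, and $\chi_i(x^i\oplus r)$ results from $\chi_i$ by substituting the variables $x^i$, negated where $r$ has a $1$. Let $\pi_i$ be that one of $\bot,\top,q_i,\neg q_i$ whose value is $e_0$ when $q_i$ is false and $e_1$ when $q_i$ is true. Let $\mu=\mu_1\wedge\dots\wedge\mu_m$, and let $\pi$ say that an odd number of the $\pi_i$ are true. For $\rho=(\rho_1,\dots,\rho_m)$, define
\[
Z_\rho(\chi_1,\dots,\chi_m)=(\mu\wedge\pi,\ \mu\wedge\neg\pi).
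\]
These two sentences are incompatible. Their disjunction is satisfiable, since the first disjuncts of the $\mu_i$ are jointly satisfiable.

The balanced formula for parity has $O(m^2)$ symbols, so the pair has length $O(\ell^4\log\ell)$. The algorithm makes $o(\ell^2)$ calls on it. Hence, for large $\ell$,
\begin{equation}\label{eq:range}
0\le V(Z_\rho(\chi_1,\dots,\chi_m))\le m/8.
\end{equation}

\smallskip\noindent
\textit{Step 2: Every slot matters.} Fix $j$, and fix $\chi_i$ and $\rho_i$ for all $i\neq j$. Let $\sigma\in\Phi_1$ and $\tau\in\Phi_0$. We claim that, for uniformly random $\rho_j$, the answers to the choice problem for $\chi_j=\sigma$ and for $\chi_j=\tau$ differ with probability at least $1/4$.

Let $y$ be the assignment satisfying $\sigma$. Put $z_c=r_c$ and $z_{1-c}=y\oplus r_{1-c}$. Then $(c,z_0,z_1,e_0,e_1)$ is uniformly distributed. For $\chi_j=\sigma$, the sentence $\mu_j$ says that $(q_j,x^j)$ is $(0,z_0)$ or $(1,z_1)$. By Observation~\ref{obs:basic}.1, the answer is a bit $G(z_0,z_1,e_0,e_1)$ that does not depend on $c$.

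For $\chi_j=\tau$, the sentence $\mu_j$ says that $(q_j,x^j)=(c,z_c)$, and under this condition $\pi_j$ has the value $e_c$. So the answer is a bit $G_c(z_c,e_c)$. Changing $e_c$ exchanges the two sentences of the pair, up to equivalence. By Observation~\ref{obs:basic}.2, this changes $G_c(z_c,e_c)$.

Consequently $G_0(z_0,e_0)\neq G_1(z_1,e_1)$ with probability $1/2$. When this happens, $G_c\neq G$ for exactly one of the two values of $c$. The claim follows.

\smallskip\noindent
\textit{Step 3: A game between the slots.} Consider a game with players $1,\dots,m$, in which player $i$ chooses a pair $(\sigma_i,\tau_i)\in\Phi_1\times\Phi_0$. For $0\le i\le m$ and uniformly random $\rho$, let
\[
H_i=\mathbb E_\rho\,V\bigl(Z_\rho(\sigma_1,\dots,\sigma_i,\tau_{i+1},\dots,\tau_m)\bigr).
\]
The payoff of player $i$ is $H_i-H_{i-1}$. By (\ref{eq:range}), the payoffs always sum to at most $m/8$. Every finite game has an equilibrium in mixed strategies \cite{nash}. Fix one, and fix a player $j$ whose expected payoff in it is at most $1/8$.

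Let $\omega$ consist of a uniformly random $\rho$ and of the choices of the other players, drawn independently from their equilibrium strategies. For $\chi\in\Phi$ put
\[
V_\omega(\chi)=V\bigl(Z_\rho(\sigma_1,\dots,\sigma_{j-1},\chi,\tau_{j+1},\dots,\tau_m)\bigr),\qquad
f(\chi)=\mathbb E_\omega V_\omega(\chi).
\]
If player $j$ deviates to $(\sigma,\tau)$, her expected payoff is $f(\sigma)-f(\tau)$. No deviation is profitable. So, with $\theta=\min_{\tau\in\Phi_0}f(\tau)$,
\begin{equation}\label{eq:nash}
f(\sigma)\le\theta+1/8\qquad\text{for all }\sigma\in\Phi_1.
\end{equation}

\smallskip\noindent
\textit{Step 4: The test.} By Observation~\ref{obs:basic}.1, the parity of $V_\omega(\tau)$ is the same for all $\tau\in\Phi_0$. Call it $b(\omega)$. Let $V'_\omega(\chi)$ be the largest integer of parity $b(\omega)$ that is at most $V_\omega(\chi)$. It lies in $[-1,m/8]$. For $\tau\in\Phi_0$ we have $V'_\omega(\tau)=V_\omega(\tau)$. For $\sigma\in\Phi_1$, Step 2 shows that $V'_\omega(\sigma)=V_\omega(\sigma)-1$ with probability at least $1/4$. By (\ref{eq:nash}),
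\[
\mathbb E_\omega V'_\omega(\tau)\ge\theta\quad(\tau\in\Phi_0),\qquad
\mathbb E_\omega V'_\omega(\sigma)\le\theta-1/8\quad(\sigma\in\Phi_1).
\]
By Hoeffding's inequality and a union bound over $\Phi$, there are samples $\omega_1,\dots,\omega_N$, with $N=O(m^2\ell^2)$, such that for every $\chi\in\Phi$ the average of the $V'_{\omega_k}(\chi)$ is within $1/32$ of $\mathbb E_\omega V'_\omega(\chi)$.

The advice consists of $j$, the samples, the bits $b(\omega_k)$, the integer $T=\lceil N(\theta-1/16)\rceil$, and the advice of the given algorithm for all lengths that occur. On input $\chi$, the test guesses integers $v_1,\dots,v_N$ in $[-1,m/8]$. It checks that each $v_k$ has parity $b(\omega_k)$, verifies $V_{\omega_k}(\chi)\ge v_k$ by Lemma~\ref{lem:value}, and checks that $\sum_k v_k\ge T$. It can accept if and only if the integer $\sum_k V'_{\omega_k}(\chi)$ is at least $N(\theta-1/16)$. This is true on $\Phi_0$ and false on $\Phi_1$.

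\smallskip\noindent
\textit{Step 5: Removing uniqueness.} By \cite{vv}, there is a randomized polynomial-time map that takes unsatisfiable sentences to unsatisfiable ones, and takes each satisfiable sentence of length $n$ to a uniquely satisfiable one with probability at least $1/\poly(n)$. By repetition and a union bound, we can fix polynomially many random strings so that every satisfiable sentence of length $n$ has a uniquely satisfiable image under one of them. After renaming variables and conjoining the negations of unused ones, all images lie in $\Phi$ for a common $\ell=\poly(n)$. A sentence of length $n$ is then unsatisfiable if and only if the test accepts all its images. Thus $\coNP\subseteq\NP/\poly$. \qed
\end{proof}

\begin{proof}[of Observation~\ref{obs:needed}]
Without success, take $K\cro A=K$; one call suffices. Without consistency, take $K\cro A=\cn(A)$; no call is needed. Without syntax irrelevance, let $K\cro A=\cn(\{\chi\})$, where $\chi$ is the satisfiable member of $A$ with the lexicographically first code. If there is none, return $K$ for empty $A$ and $\mathcal L$ otherwise. The calls $\varphi$, $\psi$ and $\psi\wedge\neg\varphi$ decide whether $\varphi\preceq\psi$. \qed
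\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Take a problem in $\Theta_2^p$, with $V$ as in Lemma~\ref{lem:value}, and an input $z$. Choose an even $m$, polynomially bounded and depending only on the length of $z$, with $V(z)<m$. By the Cook--Levin theorem we can compute sentences $\chi_1,\dots,\chi_m$ such that $\chi_i$ is satisfiable if and only if $V(z)\ge m-i$. They may be taken in $\ell$ variables, where $\ell$ also depends only on the length of $z$. The least $i$ with $\chi_i$ satisfiable is $i_0=m-V(z)$. So $z$ is a positive instance if and only if $i_0$ is odd.

Block $i$ consists of a tuple $x^i$ of $\ell$ variables and two more variables, which encode a tag $g^i\in\{0,1,2,3\}$. The blocks are disjoint. A \emph{cell} of a block is a conjunction of literals that fixes all its variables. Both reductions choose, for each $i$, a cell $\gamma_i$ of block $i$ and a sentence $\eta_i$ in its variables, such that $\eta_i\vdash\neg\gamma_i$, and $\eta_i$ is satisfiable if and only if $\chi_i$ is. With $\beta_1=\top$ and $\beta_{i+1}=\beta_i\wedge\gamma_i$, they output
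\[
\varphi=\bigvee_{i\text{ odd}}(\beta_i\wedge\eta_i),\qquad
\psi=\bigvee_{i\text{ even}}(\beta_i\wedge\eta_i).
\]
These sentences are incompatible and their disjunction is satisfiable. We show that the output is correct provided that
\begin{equation}\label{eq:cell}
\beta_{i_0}\wedge\gamma\preceq\beta_{i_0}\wedge\gamma_{i_0}
\quad\text{for some cell $\gamma$ of block $i_0$ with }\gamma\vdash\eta_{i_0}.
\end{equation}
Let $\alpha$ be that one of $\varphi,\psi$ which contains disjunct $i_0$, and let $\alpha'$ be the other. Then $\beta_{i_0}\wedge\gamma\vdash\alpha$. The disjuncts before $i_0$ are unsatisfiable, so $\alpha'\vdash\beta_{i_0+1}$. Observation~\ref{obs:basic}.3 gives
$\alpha\preceq\beta_{i_0}\wedge\gamma\preceq\beta_{i_0+1}\preceq\alpha'$.
Hence $\alpha\preceq\alpha'$, and $\alpha'\not\preceq\alpha$ by Observation~\ref{obs:basic}.2. Thus $\varphi\preceq\psi$ if and only if $i_0$ is odd.

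\textit{Nonuniform reduction:} Choose $\gamma_1,\gamma_2,\dots$ in turn so that $\beta_i\wedge\gamma\preceq\beta_i\wedge\gamma_i$ for all cells $\gamma$ of block $i$. This is possible because $\preceq$ is complete and transitive. These cells depend only on the length of $z$, and they form the advice. Put $\eta_i=\chi_i(x^i)\wedge\neg\gamma_i$. Since the tag is free, $\eta_i$ is satisfiable if $\chi_i$ is. So (\ref{eq:cell}) holds.

\textit{Randomized reduction:} Independently for each block, choose uniformly a tag $g$ and strings $r_0,\dots,r_3\in\{0,1\}^\ell$. Put
\[
\gamma_i=(g^i=g\ \wedge\ x^i=r_g),\qquad
\eta_i=\bigvee_{u\neq g}\bigl(g^i=u\ \wedge\ \chi_i(x^i\oplus r_u)\bigr).
\]
Let $y$ satisfy $\chi_{i_0}$. In block $i_0$, put $y_g=r_g$, and $y_u=y\oplus r_u$ for $u\neq g$. Let $\delta_u$ be the cell with tag $u$ and string $y_u$. Then $\delta_g=\gamma_{i_0}$, and the other three cells entail $\eta_{i_0}$. Given $\beta_{i_0}$ and $\delta_0,\dots,\delta_3$, the tag $g$ is still uniform. Condition (\ref{eq:cell}) can fail only if $\beta_{i_0}\wedge\delta_g$ is strictly below the other three sentences $\beta_{i_0}\wedge\delta_u$. This holds for at most one value of $g$. \qed
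\end{proof}

\begin{proof}[of Observation~\ref{obs:core}]
The operation is well defined by $(C1)$ and the consistency of $K$. Only reciprocity needs an argument. Let $K\cro A$ meet $B$ and $K\cro B$ meet $A$, so that neither input is empty. If $A$ meets $K$, then $K\cro A=K$, so $B$ meets $K$ and $K\cro B=K$. If $A\equiv\{\bot\}$, then $K\cro B$ is inconsistent, so $B\equiv\{\bot\}$ and both outcomes are $\mathcal L$. The same holds with $A$ and $B$ exchanged.

In the remaining case, let $\varphi\in A$ and $\psi\in B$ be satisfiable members with least key. Some $\psi'\in B$ lies in $\Th(C(\varphi))$. It is satisfiable, and $\key(\psi)\le\key(\psi')\le\key(\varphi)$ by $(C2)$. By symmetry the keys of $\varphi$ and $\psi$ are equal. By $(C1)$, so are the outcomes. \qed
\end{proof}

\begin{proof}[of Observation~\ref{obs:good}]
We use the following inequality \cite[Lemma 2.3]{br}. If $r\ge4$ is even, $X$ is a sum of $r$-wise independent random variables with values in $[0,1]$, $M=\mathbb E X$ and $D>0$, then
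\[
\Pr[\,|X-M|\ge D\,]\le 8\left(\frac{rM+r^2}{D^2}\right)^{r/2}.
\]

Fix $j$, the polynomials $h_1,\dots,h_{j-1}$, and a satisfiable $\varphi$ of length at most $a_j$. Write $a=a_j$ and $n=n_j$, and omit the argument $\varphi$. We bound the probability over $h_j$ that $|S_j|\ge a^2$. It is zero if stage $j$ is inactive, so assume that it is active.

The set $T=S_{j-1}\cap W_j$ has at least $a$ members. Indeed, if $t_i\le n_i$ for some $i<j$, then $S_{j-1}\subseteq W_i\subseteq W_j$. Otherwise $S_{j-1}=[\varphi]$ and Lemma~\ref{lem:many} applies. It follows that $t_j\le n$ and $S_j\subseteq T$. So we may assume $|T|\ge a^2$.

Since also $|T|\le2^n$, there is $t\in\{0,\dots,n\}$ such that $M=|T|\,2^{t-n}$ lies in $[a^2/4,a^2/2)$. Let $X$ count the $w\in T$ with $h_j(w)<2^t$. The values of $h_j$ are uniform and $a$-wise independent, so $\mathbb E X=M$. If $|X-M|<a^2/8$, then $a\le X<a^2$. In that case $t_j\le t$, and $|S_j|\le X<a^2$. With $r=a$ and $D=a^2/8$, we obtain
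\[
\Pr[\,|S_j|\ge a^2\,]\le 8\left(\frac{a^3/2+a^2}{a^4/64}\right)^{a/2}\le 8\,(64/a)^{a/2}.
\]
There are fewer than $2^{a+1}$ sentences of length at most $a$. So goodness fails at $j$ with probability at most $16\,(256/a_j)^{a_j/2}\le16\cdot2^{-4a_j}$. The sum over all $j$ is less than $0.01$. \qed
\end{proof}

\begin{proof}[of Observation~\ref{obs:sieve}]
By (\ref{eq:size}), $C(\varphi)$ is a non-empty finite set of models of $\varphi$. Condition $(C1)$ holds because the core is part of the key. For $(C2)$, let $Y=C(\varphi)\subseteq[\psi]$. Every $w\in Y$ satisfies $\lambda_i(w)\le t_i(\varphi)$ for all $i$.

Suppose that $t_i(\psi)=t_i(\varphi)$ for all $i<j$. Then $Y\subseteq S_{j-1}(\psi)$. If stage $j$ is active for $\varphi$, then $|Y|\ge a_j$ by (\ref{eq:size}), and $Y$ witnesses that $t_j(\psi)\le t_j(\varphi)$. If it is inactive, then $t_j(\varphi)$ has the largest possible value, and the same inequality holds.

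So the sequence of $\psi$ is lexicographically at most that of $\varphi$. If it is smaller, we are done. If the sequences are equal, then $Y\subseteq S_j(\psi)$ for all $j$, and so $Y\subseteq C(\psi)$. Either the inclusion is proper and $\psi$ has the smaller key, or the keys are equal. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
A good sequence exists by Observation~\ref{obs:good}. The choice revision based on its core system is standard by Observations~\ref{obs:core} and~\ref{obs:sieve}. It remains to decide its inference problem with polynomially many parallel calls.

Let the input $(A,\psi)$ have length $s$, and let $J$ be least with $a_J\ge s$. Then $a_J\le\max(a_1,s^2)$. The advice is $h_1,\dots,h_J$, which takes $\sum_{j\le J}a_jn_j=\poly(s)$ bits. A fixed representation of the field with $2^n$ elements can be computed in time polynomial in $n$ \cite{shoup}. So $\lambda_1,\dots,\lambda_J$ can be evaluated on $W_J$ in polynomial time.

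For $\varphi\in A$ and each vector $u=(u_1,\dots,u_J)$ with $0\le u_j\le n_j+2$, put
\[
R_u=\{w\in[\varphi]\mid\lambda_j(w)\le u_j\text{ for all }j\le J\},\qquad T_u=R_u\cap W_J.
\]
The number of vectors is $\prod_{j\le J}(n_j+3)\le\prod_{j\le J}a_j^3<a_J^6$. For every $\varphi\in A$, every $u$, every $1\le k\le a_{J+1}$ and every $1\le b\le kn_J$, we ask:
\begin{enumerate}
\item[(i)] Is $|T_u|\ge k$?
\item[(ii)] Is there a strictly increasing list of the codes of $k$ members of $T_u$ whose $b$-th bit is $1$?
\end{enumerate}
These are polynomially many $\NP$ questions. At the same time we ask which members of $A$ are satisfiable, and which members of $A\cup\{\psi\}$ follow from $\kappa$. The latter answers settle the first two cases of Definition~\ref{def:core}. For the third case, we recover the key of each satisfiable $\varphi\in A$.

If $u_j\le n_j$ for some $j$, then $R_u\subseteq W_J$ and $R_u=T_u$. Otherwise $R_u=[\varphi]$, and both $R_u$ and $T_u$ have at least $a_J$ members by Lemma~\ref{lem:many}. So for each $j\le J$, the answers to (i) tell whether $|R_u|\ge a_j$. Given $t_1,\dots,t_{j-1}$, the value $t_j$ is the least $t\le n_j+1$ such that $|R_u|\ge a_j$ for
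\[
u=(t_1,\dots,t_{j-1},t,n_{j+1}+2,\dots,n_J+2),
\]
and it is $n_j+2$ if there is no such $t$. This yields $t_1,\dots,t_J$.

Now let $u=(t_1,\dots,t_J)$, so that $R_u=S_J(\varphi)$. By goodness, this set has fewer than $a_{J+1}$ members. Hence all later stages are inactive, $t_j=n_j+2$ for $j>J$, and $R_u=C(\varphi)$. Being finite, $R_u$ differs from $[\varphi]$, so $R_u=T_u$. The answers to (i) give its size $k$. For this $k$ there is exactly one list in (ii), and the answers spell it out.

We can now compare the keys, select a member $\varphi$ with least key, and evaluate $\psi$ in the polynomially many worlds of $C(\varphi)$. No further call is needed. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:exact}]
A problem in $\Theta_2^p/\poly$ reduces nonuniformly to one in $\Theta_2^p$, by attaching the advice to the input. By Theorem~\ref{thm:hard}, it reduces to the choice problem, and hence to the inference problem, of every standard operation. Conversely, $\Theta_2^p/\poly$ is closed under nonuniform reductions, and it contains both problems of the operation in Theorem~\ref{thm:upper}. \qed
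\end{proof}

\begin{proof}[of Theorem~\ref{thm:box}]
\textit{Lower bound:} Up to equivalence, a pair of incompatible sentences is a function $x$ from worlds to $\{1,-1,0\}$, with value $1$ on the models of $\varphi$ and $-1$ on those of $\psi$. Every such function occurs. By Observation~\ref{obs:basic}, the answers for $x$ and $-x$ differ whenever $x\neq0$.

Let the algorithm make $c$ calls. Then $c\ge1$, and we may assume $c\le n$. Put $k=cw$. Order the leaves so that, at each node, those under the positive answer come first. For a leaf $b$, let $D_b$ be the conjunction of the calls answered positively on the path to $b$. Each input reaches the first leaf $b$ for which it satisfies $D_b$. By distributivity, $D_b$ is a disjunction of \emph{terms}, each of which prescribes the values of $x$ on a set of at most $k$ worlds, its domain.

Suppose that $2^n>2^ck^2+2k$. We maintain a set $U$ of worlds, initially all of them, and consider only inputs that vanish outside $U$. We treat the leaves in order. At each leaf $b$ we delete at most $k^2$ worlds from $U$, after which no remaining input satisfies $D_b$. In particular, $|U|>2k$ throughout.

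Suppose that the leaves before $b$ have been treated. Then every remaining input that satisfies $D_b$ reaches $b$. Discard the terms of $D_b$ that prescribe a non-zero value outside $U$, and restrict the others to $U$. Any two remaining terms $P$ and $Q$, equal or not, have intersecting domains. Otherwise, since $|U|>2k$, there would be a remaining input $x\neq0$ such that $x$ satisfies $P$ and $-x$ satisfies $Q$. Both would reach $b$, although their answers differ. In particular, no remaining term has an empty domain.

If a term remains, delete its domain from $U$, then discard and restrict terms as before. The domain of every surviving term loses a world, and the preceding paragraph still applies. After at most $k$ such rounds no term remains, and at most $k^2$ worlds have been deleted.

When all leaves have been treated, the input $0$ satisfies no $D_b$. This is impossible, since it reaches some leaf. Therefore
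\[
2^n\le2^ck^2+2k\le2^{c+1}k^2\le2^{c+1}(nw)^2,
\]
which gives the bound.

\textit{Upper bound:} Order the worlds linearly. Let $\key(\varphi)$ be the first model of $\varphi$, and let $C(\varphi)=\{\key(\varphi)\}$. This is a core system, so the choice revision based on it is standard by Observation~\ref{obs:core}, whose proof does not depend on the number of variables. Two calls of width $1$ decide whether $\varphi\in K$ and whether $\psi\in K$, by asking for a model of $K$ that falsifies the sentence. One more decides whether $\varphi\vee\psi$ is satisfiable. If these answers do not settle the choice, then $n$ calls find the first model of $\varphi\vee\psi$ by binary search, and a last call decides whether it satisfies $\varphi$. \qed
\end{proof}

\end{document}
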